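\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{example}[prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pik}{\overline{\pi}_k}
\newcommand{\hY}{\widehat{Y}}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of the Convergence Rates for\\ Expected Batch Optimal Transport Plans}
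\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the optimal matchings of random batches of size $k$ gives a coupling $\pik$ that is used to train flow matching models. For a Gaussian source and a finitely supported target, Boïté, Delon and Nadjahi proved that the cost of $\pik$ exceeds the optimum by $O(k^{-1})$, and that its squared Wasserstein distance to the optimal plan is $O(k^{-1/2})$. Their proof combines the second-order theory of the semi-dual problem with localized empirical processes. We replace both by a counting argument and Hoeffding's inequality. The resulting bounds are explicit and hold under weaker assumptions. In particular, the rate for the plan holds for every absolutely continuous source. We also give a short proof of their result that $\pik$ induces a well-posed flow.
\end{abstract}

\section{Introduction}

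Optimal transport (OT) between two large datasets is often replaced by a sequence of small problems: one draws $k$ points from each distribution, matches them optimally, and repeats \citep{fatras}. In flow matching (FM), the matched pairs serve as training data for a velocity field that carries a source $\mu$ to a target $\nu$ \citep{pooladian,tong}. The law $\pik$ of such a pair is called the expected batch OT plan. How close it is to the OT plan $\pi^\star$ determines how much is lost by working with batches.

\citet{boite} gave rates in the case where $\mu$ is Gaussian and $\nu$ has finite support. Their main result, stated as two propositions in their Sections~3.2 and~3.3, is that the cost bias of $\pik$ is $O(k^{-1})$ and that consequently $W_2^2(\pik,\pi^\star)=O(k^{-1/2})$. Most of the work lies in the first rate. Its proof imports from \citet{genans} the quadratic growth of the semi-dual functional, which rests on the existence and nondegeneracy of a Hessian. It then confines the empirical dual maximizer to a compact set, bounds a local empirical process by an entropy integral and McDiarmid's inequality, and concludes by dyadic peeling.

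Two later papers are closely related. For smooth log-concave sources satisfying an integrability condition, \citet{jeon} finds the exact asymptotics of $W_2^2(\pik,\pi^\star)$, which is of order $k^{-3/2}$. His analysis of the batch dual weights also uses the Hessian, together with Vapnik--Chervonenkis bounds. \citet[Theorem~2]{xu} writes the expected matching cost as an average of semidiscrete costs with Dirichlet target weights. To deduce a rate from this identity, one still needs a second-order bound on the cost as a function of the weights. Our aim is to prove the rates of \citet{boite} without any of these tools.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item In Section~\ref{sec:rates}, we recover both propositions in full. The excess cost of a batch is at most the oscillation of a dual vector times the imbalance between two histograms, and a counting argument bounds the oscillation. We never differentiate the semi-dual functional, and the only concentration estimate is Hoeffding's inequality for finitely many fixed sets.
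\item The same inequality gives the rate for the plan directly. This rate therefore holds for every absolutely continuous source with a second moment, including sources whose cost bias is not $O(k^{-1})$.
\item In Section~\ref{sec:flow}, we reprove the rectifiability of $\pik$. Translation invariance shows that the velocity is smooth, and an energy bound gives the terminal map.
\end{enumerate}

\section{Background on semidiscrete transport and flow matching}

\subsection{Reminders on semidiscrete transport}

Let $\mu,\nu\in\mathcal{P}_2(\R^d)$, let $\Pi(\mu,\nu)$ be the set of their couplings, and fix an OT plan $\pi^\star$ for the quadratic cost. The excess cost of $\pi\in\Pi(\mu,\nu)$ is
\[
\Exc(\pi)=\int\|x-y\|^2\dd\pi(x,y)-W_2^2(\mu,\nu)\geqslant0 .
\]
If $\mu$ is absolutely continuous, then by Brenier's theorem $\pi^\star$ is unique and is induced by a map $T^\star$.

In the \emph{semidiscrete setting}, the support $\Y$ of $\nu$ has $M$ points. We assume $M\geqslant2$, since otherwise there is only one coupling. We write $q_v=\nu(\{v\})$ and $q_{\min}=\min_{v\in\Y}q_v$. The largest and smallest distances between distinct atoms are $\diam(\Y)$ and $\sep(\Y)$.

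We use Kantorovich duality in the following form \citep[Theorem~5.10]{villani}.
\begin{quote}
\textbf{(D)} If $\alpha\in\mathcal{P}_2(\R^d)$ and $\beta$ is a probability measure with support $\Y$, there are weights $\lambda:\Y\to\R$ such that every OT plan from $\alpha$ to $\beta$ is concentrated on the pairs $(x,y)$ for which $y$ minimizes $v\mapsto\|x-v\|^2-\lambda(v)$ over $\Y$.
\end{quote}
When $\alpha$ has finite support, (D) remains true if $\beta$ gives no mass to some points of $\Y$: assign these points a sufficiently negative weight.

Let $\lambda^\star$ be weights for $(\mu,\nu)$. For $y,v\in\Y$, set
\[
\ell_{y,v}(x)=\bigl(\|x-y\|^2-\lambda^\star(y)\bigr)-\bigl(\|x-v\|^2-\lambda^\star(v)\bigr),
\qquad
\Delta(x,y)=\max_{v\in\Y}\ell_{y,v}(x)\geqslant0 .
\]
The function $\ell_{y,v}$ is affine with gradient $2(v-y)$, so the \emph{slack} $\Delta$ is $2\diam(\Y)$-Lipschitz in $x$. It vanishes $\pi^\star$-almost everywhere, and it differs from $\|x-y\|^2$ by a function of $x$ plus a function of $y$. Hence
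\begin{equation}\label{eq:slack}
\Exc(\pi)=\int\Delta\dd\pi\qquad\text{for every }\pi\in\Pi(\mu,\nu).
\end{equation}
If $\mu$ is absolutely continuous, the hyperplanes $\{\ell_{y,v}=0\}$, $y\neq v$, are $\mu$-null. In that case $T^\star(x)$ is the only zero of $\Delta(x,\cdot)$ for $\mu$-almost every $x$.

\subsection{Reminders on flow matching}

Given a coupling $\pi$, let $(X,Y)\sim\pi$ and $Z_t=(1-t)X+tY$ for $t\in[0,1]$. We denote the law of $Z_t$ by $\rho_t$, and the FM velocity by $u_t(z)=\E[Y-X\mid Z_t=z]$. To generate a sample, one solves $\dot z(t)=u_t(z(t))$ from $z(0)\sim\mu$. This requires the equation to have a unique solution on $[0,1)$ and this solution to converge as $t\uparrow1$.

\section{Expected batch optimal transport plan: rates by counting}\label{sec:rates}

\subsection{Definition of the plan}

Draw $X_1,\dots,X_k\sim\mu$ and $Y_1,\dots,Y_k\sim\nu$ independently, with empirical measures $\widehat\mu_k$ and $\widehat\nu_k$. Let $\sigma$ be a measurably chosen permutation that minimizes $\sum_i\|X_i-Y_{\sigma(i)}\|^2$, and write $\hY_i=Y_{\sigma(i)}$.

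\begin{definition}[Expected batch OT plan]
The plan $\pik$ is the law of $(X_I,\hY_I)$, where $I$ is uniform on $\{1,\dots,k\}$ and independent of the batches.
\end{definition}

Averaging over $I$ shows that $\pik\in\Pi(\mu,\nu)$ and that its excess cost is the bias
\[
b_k:=\Exc(\pik)=\E[W_2^2(\widehat\mu_k,\widehat\nu_k)]-W_2^2(\mu,\nu).
\]

\subsection{Consistency and rates for the cost}

In the semidiscrete setting, we assume an $L^1$ Poincaré inequality on a set of large measure.
\begin{quote}
\textbf{(P)} There are a Borel set $K$ with $\eta:=q_{\min}-\mu(K^c)>0$ and a constant $C>0$ such that, for every bounded Lipschitz $f\in\mathcal{C}^1(\R^d)$,
\[
\iint_{K\times K}|f(x)-f(x')|\dd\mu(x)\dd\mu(x')\leqslant C\int\|\nabla f\|\dd\mu .
\]
\end{quote}
The standard Gaussian satisfies (P) with $K=\R^d$ and $C=\sqrt{\pi/2}$. \citet{boite} also prove their cost rate under Assumption~A or~B of \citet{genans}, and each of these implies (P). Both facts are checked in Appendix~\ref{app:poincare}.

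\begin{prop}[Consistency and rates for the cost]\label{prop:cost}
Let $\mu,\nu\in\mathcal{P}_2(\R^d)$.
\begin{enumerate}[leftmargin=*]
\item The sequence $(b_k)$ is nonincreasing and tends to $0$.
\item In the semidiscrete setting, (P) implies $b_k=O(k^{-1})$. More precisely, for every $k\geqslant1$,
\[
b_k\leqslant\frac{2M^2}{ck}+2^{M/2}\,\|\Delta\|_{L^2(\mu\otimes\nu)}\,e^{-kc^2/4},
\qquad c=\frac{\eta^2}{1+4C\diam(\Y)} .
\]
\end{enumerate}
\end{prop}

The norm of $\Delta$ is finite because $\Delta$ is Lipschitz in $x$. Part~(2) is proved in Appendices~\ref{app:batch}--\ref{app:cost}, along the following lines. Let $h$ be the difference between the batch dual weights and $\lambda^\star$. The mean slack of the batch is at most $\max h-\min h$ times an imbalance of order $k^{-1/2}$. If the values of $h$ have a gap larger than $s$, the atoms above the gap receive every source point whose slack to one of them is at most $s$. By (P), such points outnumber the available places by at least $cks$ on average, while the counts fluctuate by $O(\sqrt k)$. The gaps are thus of order $k^{-1/2}$ as well.

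The counting condition is a strict form of the marriage condition of \citet{hall}. The use of an $L^1$ Poincaré inequality to show that unions of Laguerre cells have a large boundary comes from \citet{kmt}, who apply it to the Hessian of the semi-dual functional.

\subsection{Consistency and rates for the plan}

When $\mu$ is absolutely continuous and $\nu$ has finite support, let $m(\pi)=\pi(\{(x,y):y\neq T^\star(x)\})$ be the mass that $\pi$ sends to a wrong atom. Coupling $(X,Y)\sim\pi$ with $(X,T^\star(X))\sim\pi^\star$ gives
\begin{equation}\label{eq:mismatch}
W_2^2(\pi,\pi^\star)\leqslant\diam(\Y)^2\,m(\pi).
\end{equation}

\begin{prop}[Consistency and rates for the plan]\label{prop:plan}
Let $\mu,\nu\in\mathcal{P}_2(\R^d)$, with $\mu$ absolutely continuous. Then $\pik\to\pi^\star$ weakly and in $W_2$, and the following hold for every $k\geqslant1$.
\begin{enumerate}[leftmargin=*]
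\item $W_2^2(\pik,\pi^\star)\geqslant\frac12\bigl(\E[W_2^2(\widehat\mu_k,\widehat\nu_k)]^{1/2}-W_2(\mu,\nu)\bigr)^2$.
\item In the semidiscrete setting, $m(\pik)\leqslant(M-1)\sqrt{M/(2k)}$. Hence $W_2^2(\pik,\pi^\star)=O(k^{-1/2})$.
\item If moreover $\mu=\mathcal{N}(0,I_d)$, then $m(\pi)\leqslant M\sqrt{\Exc(\pi)/\sep(\Y)}$ for all $\pi\in\Pi(\mu,\nu)$. Hence
\[
W_2^2(\pik,\pi^\star)\leqslant A_\nu\,b_k^{1/2}=O(k^{-1/2}),\qquad A_\nu=M\diam(\Y)^2\sep(\Y)^{-1/2}.
\]
\end{enumerate}
\end{prop}

Propositions~\ref{prop:cost} and~\ref{prop:plan} contain every assertion of the two propositions of \citet{boite}. Part~(2) above is additional. Its closest antecedent is \citet[Theorem~1.3]{bansil}, who bound the change of the Laguerre cells of a fixed source when the target weights vary. They use the fact that mass cannot be exchanged between cells along a cycle. Our proof applies this idea to a batch, by ranking the atoms according to $h$.

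\section{Flow matching: smoothness and rectifiability}\label{sec:flow}

Let $\mu=\mathcal{N}(0,I_d)$, let $\nu$ have finite support, and let $\rho_t$ and $u_t$ be associated with $\pik$. The next two statements are those of \citet[Section~4.2]{boite}, with smoothness in place of local Lipschitz continuity. They are proved in Appendix~\ref{app:flow}.

\begin{prop}[Rectifiability]\label{prop:flow}
Fix $k\geqslant1$.
\begin{enumerate}[leftmargin=*]
\item The velocity $(t,z)\mapsto u_t(z)$ is $\mathcal{C}^\infty$ on $[0,1)\times\R^d$.
\item For each $x\in\R^d$, the equation $\dot z=u_t(z)$, $z(0)=x$, has a unique solution $t\mapsto\phi_t(x)$ on $[0,1)$. Each $\phi_t$ is a diffeomorphism, and $(\phi_t)_\sharp\mu=\rho_t$.
\item There is a Borel map $\phi^{(k)}:\R^d\to\Y$ such that $\phi_t\to\phi^{(k)}$ $\mu$-almost everywhere as $t\uparrow1$, and $\phi^{(k)}_\sharp\mu=\nu$.
\end{enumerate}
\end{prop}

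\begin{cor}[Rates for the terminal map]\label{cor:flow}
The plan $\pi=(\mathrm{id},\phi^{(k)})_\sharp\mu$ satisfies $\Exc(\pi)\leqslant b_k=O(k^{-1})$ and $m(\pi)=O(k^{-1/2})$. In particular, for each $v\in\Y$, the cells $\{\phi^{(k)}=v\}$ and $\{T^\star=v\}$ differ by a set of $\mu$-measure $O(k^{-1/2})$.
\end{cor}

The original proof obtains Lipschitz continuity from a union bound over pairs of permutations, and the terminal map from a trapping argument near each atom. We observe instead that the assignment probabilities are Gaussian convolutions, and that trajectories of finite energy have finite length. The second observation is classical for continuity equations \citep[Section~8.1]{ags}. The energy bound is that of \citet{liu}, which \citet{boite} use for the corollary.

\section{Conclusion}

Both rates for the expected batch OT plan follow from comparing the atom that a point receives in a batch with the atom it receives under $\pi^\star$. The rate for the plan then needs only a variance computation. The rate for the cost needs, in addition, a lower bound on the mass near each union of Laguerre cells.

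\paragraph{Limitations and future directions.}
\begin{itemize}[leftmargin=*]
\item The order $k^{-1/2}$ is exact for $m(\pik)$ (Example~\ref{ex:sharp}), but \eqref{eq:mismatch} can be wasteful. We do not recover the sharper order $k^{-3/2}$ of \citet{jeon} for $W_2^2(\pik,\pi^\star)$, which depends on cancellations across the faces of the cells.
\item We have not optimized the dependence of the constants on $M$ and $q_{\min}$.
\item We do not revisit the results of \citet{boite} on posterior concentration and Euler discretization, which are independent of the rates above.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:rates}}

Appendices~\ref{app:batch}--\ref{app:cost} prove the rate for the cost, and Appendix~\ref{app:plan} proves the bounds for the plan. Monotonicity and consistency, which hold for general targets, are treated in Appendix~\ref{app:consistency}.

Throughout, we attach to each $X_i$ a point $Y_i^\star$, in such a way that the pairs $(X_i,Y_i^\star)$ are i.i.d.\ with law $\pi^\star$ and independent of $Y_1,\dots,Y_k$. If $\mu$ is absolutely continuous, then $Y_i^\star=T^\star(X_i)$.

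\subsection{Estimates for a single batch}\label{app:batch}

In the semidiscrete setting, $(Y_i)$ and $(Y_i^\star)$ are independent samples from the same law on $M$ points. Their \emph{imbalance} is the total variation distance between their histograms,
\[
\delta=\frac12\sum_{v\in\Y}|D_v|=\sum_{v\in\Y}(D_v)_+,
\qquad D_v=\frac1k\sum_{i=1}^k\bigl(\one_{\{Y_i=v\}}-\one_{\{Y_i^\star=v\}}\bigr).
\]
Since $\E[D_v^2]=2q_v(1-q_v)/k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:variance}
\E[\delta^2]\leqslant\frac M4\sum_{v}\E[D_v^2]\leqslant\frac{M}{2k}.
\end{equation}
For $g:\Y\to\R$, write $\osc(g)=\max g-\min g$. As $(\hY_i)$ is a rearrangement of $(Y_i)$ and $\sum_vD_v=0$,
\begin{equation}\label{eq:osc}
\frac1k\sum_{i=1}^k\bigl(g(\hY_i)-g(Y_i^\star)\bigr)=\sum_v\bigl(g(v)-\min g\bigr)D_v\leqslant\osc(g)\,\delta .
\end{equation}

Fix a realization with $\Delta(X_i,Y_i^\star)=0$ for all $i$, which holds almost surely. Let $\widehat\lambda$ be weights given by (D) for $(\widehat\mu_k,\widehat\nu_k)$, and set $h=\widehat\lambda-\lambda^\star$. We use $h$ only for this fixed realization, so no measurable choice is needed. By (D),
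\begin{equation}\label{eq:best}
\hY_i\ \text{ minimizes }\ v\mapsto\Delta(X_i,v)-h(v)\ \text{ over }\Y .
\end{equation}
Comparing with $v=Y_i^\star$ gives the inequality behind both rates:
\begin{equation}\label{eq:key}
\Delta(X_i,\hY_i)\leqslant h(\hY_i)-h(Y_i^\star).
\end{equation}

For nonempty $S\subseteq\Y$, let $\Delta_S(x)=\min_{v\in S}\Delta(x,v)$. Call a level $s>0$ \emph{admissible} if
\begin{equation}\label{eq:hall}
\#\{i:\Delta_S(X_i)\leqslant s\}>\#\{i:Y_i\in S\}\qquad\text{whenever }\emptyset\neq S\subsetneq\Y .
\end{equation}

\begin{lem}\label{lem:gap}
If $s$ is admissible, then $\frac1k\sum_i\Delta(X_i,\hY_i)\leqslant(M-1)\,s\,\delta$.
\end{lem}

\begin{proof}
By \eqref{eq:key} and \eqref{eq:osc}, it suffices to show that $\osc(h)\leqslant(M-1)s$. Otherwise, when the $M$ values of $h$ are sorted, two consecutive ones differ by more than $s$. Let $S$ be the set of atoms above this gap. If $\Delta(X_i,v)\leqslant s$ for some $v\in S$, then for every $w\notin S$,
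\[
\Delta(X_i,v)-h(v)\leqslant s-h(v)<-h(w)\leqslant\Delta(X_i,w)-h(w),
\]
so $\hY_i\in S$ by \eqref{eq:best}. Thus $\#\{i:\Delta_S(X_i)\leqslant s\}\leqslant\#\{i:\hY_i\in S\}=\#\{i:Y_i\in S\}$, which contradicts \eqref{eq:hall}.
\end{proof}

\subsection{Mass near a union of cells}\label{app:poincare}

The next lemma says that \eqref{eq:hall} holds in expectation, with a margin proportional to $s$.

\begin{lem}\label{lem:mass}
Assume (P), and let $c$ be as in Proposition~\ref{prop:cost}. If $\emptyset\neq S\subsetneq\Y$ and $0<s\leqslant1$, then $\mu(\Delta_S\leqslant s)\geqslant\nu(S)+cs$.
\end{lem}

\begin{proof}
Let $p=\mu(\Delta_S\leqslant s)-\nu(S)$. Since $\Delta$ vanishes $\pi^\star$-almost everywhere, $\mu(\Delta_S=0)\geqslant\nu(S)$. As $q_{\min}\leqslant\nu(S)\leqslant1-q_{\min}$, it follows that
\[
\mu(0<\Delta_S\leqslant s)\leqslant p,\qquad
\mu(K\cap\{\Delta_S=0\})\geqslant\eta,\qquad
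\mu(K\cap\{\Delta_S>s\})\geqslant\eta-p .
\]
The function $\Delta_S$ is $L$-Lipschitz with $L=2\diam(\Y)$. Mollify it to get a smooth $L$-Lipschitz function $g$ with $|g-\Delta_S|<s/3$. Let $f=\chi\circ g$, where $\chi$ is a smooth step from $0$ on $(-\infty,s/3]$ to $1$ on $[2s/3,\infty)$ with $|\chi'|\leqslant4/s$. Then $f=0$ on $\{\Delta_S=0\}$, $f=1$ on $\{\Delta_S>s\}$, and $\|\nabla f\|\leqslant(4L/s)\one_{\{0<\Delta_S\leqslant s\}}$. Hence (P) gives $2\eta(\eta-p)\leqslant4CLp/s$, that is,
\[
p\geqslant\frac{\eta^2s}{\eta s+2CL}\geqslant cs.\qedhere
\]
\end{proof}

\paragraph{The Gaussian satisfies (P).}
We recall the argument of Maurey and Pisier \citep{pisier}. Let $G,G'\sim\mathcal{N}(0,I_d)$ be independent, and let $G_\theta=G\cos\theta+G'\sin\theta$. For each $\theta$, the vector $G_\theta$ and its derivative $\dot G_\theta$ are independent standard Gaussians. Therefore
\[
\E|f(G')-f(G)|\leqslant\int_0^{\pi/2}\E\bigl|\langle\nabla f(G_\theta),\dot G_\theta\rangle\bigr|\dd\theta=\sqrt{\pi/2}\;\E\|\nabla f(G)\| .
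\]

\paragraph{Assumptions A and B imply (P).}
Assumption~A of \citet{genans} includes the inequality $\|f-\int f\dd\mu\|_{L^1(\mu)}\leqslant C_{\mathrm{pw}}\|\nabla f\|_{L^1(\mu)}$ for $f\in\mathcal{C}^1(\R^d)$. Their Assumption~B includes the same inequality for $\mu$ conditioned on a set $K$ with $\mu(K)\geqslant1-q_{\min}/4$. In both cases the triangle inequality gives (P) with $C=2C_{\mathrm{pw}}$, where $K=\R^d$ in the first case. Their conditions on the shape of the support and the regularity of the density are not needed here.

\subsection{Rate for the cost (Proposition~\ref{prop:cost}(2))}\label{app:cost}

\begin{proof}
Let $R$ be the infimum of the admissible levels, with $R=\infty$ if there is none. Fix $0<s\leqslant1$ and $\emptyset\neq S\subsetneq\Y$. The variables $\one_{\{\Delta_S(X_i)\leqslant s\}}-\one_{\{Y_i\in S\}}$ are i.i.d.\ with values in $[-1,1]$, and their mean is at least $cs$ by Lemma~\ref{lem:mass}. By Hoeffding's inequality \citep[Theorem~2]{hoeffding}, their sum is nonpositive with probability at most $e^{-kc^2s^2/2}$. A union bound over $S$ gives
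\[
\PP(R>s)\leqslant2^Me^{-kc^2s^2/2}\qquad(0<s\leqslant1).
\]
Integrating this tail,
\[
\E[\min(R,1)^2]\leqslant\int_0^\infty\min\bigl(1,2^Me^{-kc^2r/2}\bigr)\dd r=\frac{2(1+M\log2)}{kc^2}\leqslant\frac{4M}{kc^2}.
\]
On $\{R\leqslant1\}$ we apply Lemma~\ref{lem:gap}. On $\{R>1\}$ we compare $\sigma$ with the identity permutation, noting that the total slack and the total cost differ by a quantity that is the same for all permutations. This gives
\[
\frac1k\sum_{i=1}^k\Delta(X_i,\hY_i)\leqslant(M-1)\min(R,1)\,\delta+\one_{\{R>1\}}\,\frac1k\sum_{i=1}^k\Delta(X_i,Y_i).
\]
By \eqref{eq:slack}, the left-hand side has expectation $b_k$. The last average has $L^2$ norm at most $\|\Delta\|_{L^2(\mu\otimes\nu)}$. Applying the Cauchy--Schwarz inequality to both terms and using \eqref{eq:variance}, we obtain
\[
b_k\leqslant(M-1)\sqrt{\frac{4M}{kc^2}}\sqrt{\frac M{2k}}+2^{M/2}e^{-kc^2/4}\,\|\Delta\|_{L^2(\mu\otimes\nu)} .
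\]
The first term is at most $2M^2/(ck)$.
\end{proof}

\subsection{Bounds for the plan (Proposition~\ref{prop:plan}(1)--(3))}\label{app:plan}

Parts~(1) and~(3) were already elementary. We include condensed versions of the arguments in \citet[Appendix~A.4]{boite} for completeness.

\begin{proof}[Proof of (1)]
Couple $(X,Y)\sim\pik$ and $(X',Y')\sim\pi^\star$ optimally. By the triangle inequality in $L^2$,
\[
0\leqslant\|Y-X\|_{L^2}-\|Y'-X'\|_{L^2}\leqslant\|X-X'\|_{L^2}+\|Y-Y'\|_{L^2}\leqslant\sqrt2\,W_2(\pik,\pi^\star).
\]
Squaring gives the claim.
\end{proof}

\begin{proof}[Proof of (2)]
Almost surely, $Y_i^\star$ is the only zero of $\Delta(X_i,\cdot)$. So by \eqref{eq:key}, $\hY_i\neq Y_i^\star$ implies $h(\hY_i)>h(Y_i^\star)$. The rank $r(v)=\#\{w\in\Y:h(w)<h(v)\}$ therefore satisfies
\[
\one_{\{\hY_i\neq Y_i^\star\}}\leqslant r(\hY_i)-r(Y_i^\star),\qquad\osc(r)\leqslant M-1 .
\]
By \eqref{eq:osc}, $\frac1k\#\{i:\hY_i\neq Y_i^\star\}\leqslant(M-1)\delta$. Take expectations, and use \eqref{eq:variance} and \eqref{eq:mismatch}.
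\end{proof}

\begin{proof}[Proof of (3)]
Let $(X,Y)\sim\pi$ and $s>0$. Almost surely, $\Delta(X,Y)=\ell_{Y,T^\star(X)}(X)$. For $y\neq v$, the variable $\ell_{y,v}(X)=-\ell_{v,y}(X)$ is Gaussian with standard deviation at least $2\sep(\Y)$. It thus lies in $[-s,s]$ with probability at most $s/(\sqrt{2\pi}\sep(\Y))$. By Markov's inequality, \eqref{eq:slack} and a union bound over pairs of atoms,
\[
m(\pi)\leqslant\PP\bigl(\Delta(X,Y)>s\bigr)+\binom M2\frac{s}{\sqrt{2\pi}\sep(\Y)}\leqslant\frac{\Exc(\pi)}s+\frac{M^2s}{4\sep(\Y)} .
\]
The infimum over $s$ is $M\sqrt{\Exc(\pi)/\sep(\Y)}$. The last assertion follows from \eqref{eq:mismatch} and Proposition~\ref{prop:cost}(2).
\end{proof}

\begin{example}\label{ex:sharp}
The order of $m(\pik)$ in (2) is always exact. Indeed, $\frac1k\#\{i:\hY_i\neq Y_i^\star\}\geqslant|D_v|$ for each $v$, and $\liminf_k\sqrt k\,\E|D_v|>0$ by the central limit theorem. Now let $\mu$ be uniform on $[-2,-1]\cup[1,2]$ and $\nu$ uniform on $\{-1,1\}$. With $\lambda^\star=0$, a wrong atom has slack at least $4$, so $b_k\geqslant4m(\pik)$. Thus $b_k$ is not $O(k^{-1})$, and (P) cannot be dropped from Proposition~\ref{prop:cost}(2).
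\end{example}

\subsection{Monotonicity and consistency}\label{app:consistency}

Here $\mu,\nu\in\mathcal{P}_2(\R^d)$ are arbitrary. The leave-one-out argument is that of \citet{boite}. Consistency of the cost under second moments alone also appears in \citet{chen}.

\begin{proof}[Proof of Proposition~\ref{prop:cost}(1)]
The pair $(\widehat\mu_{k+1},\widehat\nu_{k+1})$ is the average of the $k+1$ pairs of empirical measures obtained by deleting one index. Each of these is distributed as $(\widehat\mu_k,\widehat\nu_k)$. Since $W_2^2$ is jointly convex, $b_{k+1}\leqslant b_k$.

Fix $\varepsilon>0$ and a Borel map $Q:\R^d\to\R^d$ with finite range $F$ such that $\|Q-\mathrm{id}\|_{L^2(\nu)}\leqslant\varepsilon$. Let $\beta_k^\star$ and $\beta_k$ be the empirical measures of $(Q(Y_i^\star))$ and $(Q(Y_i))$. Matching equal indices gives
\[
\|W_2(\widehat\mu_k,\beta_k^\star)\|_{L^2}\leqslant W_2(\mu,\nu)+\varepsilon,\qquad
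\|W_2(\beta_k,\widehat\nu_k)\|_{L^2}\leqslant\varepsilon .
\]
Moreover, $W_2^2(\beta_k^\star,\beta_k)$ is at most $\diam(F)^2$ times the imbalance of two independent samples from $Q_\sharp\nu$. Its expectation tends to $0$ by \eqref{eq:variance}. The triangle inequality now gives $\limsup_k\|W_2(\widehat\mu_k,\widehat\nu_k)\|_{L^2}\leqslant W_2(\mu,\nu)+2\varepsilon$. As $b_k\geqslant0$ and $\varepsilon$ is arbitrary, $b_k\to0$.
\end{proof}

\begin{proof}[Proof of convergence in Proposition~\ref{prop:plan}]
The set $\Pi(\mu,\nu)$ is weakly compact, and the transport cost is weakly lower semicontinuous. Since $b_k\to0$, every limit point of $(\pik)$ is optimal, hence equal to $\pi^\star$. All couplings of $\mu$ and $\nu$ have the same second moment. Weak convergence together with convergence of second moments is equivalent to convergence in $W_2$ \citep[Theorem~6.9]{villani}.
\end{proof}

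\section{Proofs for Section~\ref{sec:flow}}\label{app:flow}

We write $\gamma$ for the standard Gaussian density on $\R^d$, and identify $\rho_t$ with its density for $t<1$.

\subsection{Smoothness of the velocity (Proposition~\ref{prop:flow}(1))}

\begin{proof}
Two permutations $\tau,\tau'$ have equal cost only if $\sum_i\langle X_i,Y_{\tau(i)}-Y_{\tau'(i)}\rangle=0$. Given the targets, this event has probability zero unless $Y_{\tau(i)}=Y_{\tau'(i)}$ for all $i$. So the optimal vector $(\hY_i)$ is almost surely unique. It follows that the pairs $(X_i,\hY_i)$ are exchangeable, so that $(X_1,\hY_1)\sim\pik$, and that we may take $\sigma$ to be the lexicographically first optimal permutation.

Translating all source points by one vector changes the cost of every permutation by the same amount, and so leaves $\sigma$ unchanged. Let $F_v(z_2,\dots,z_k)$ be the probability, over the targets, that the first point of the source batch $(0,z_2,\dots,z_k)$ is matched to $v$. Then $q_v^k\leqslant F_v\leqslant1$, because all targets equal $v$ with probability $q_v^k$. Translating by $-x$ gives
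\[
a_v(x):=\PP(\hY_1=v\mid X_1=x)=\int F_v(z_2,\dots,z_k)\prod_{i=2}^k\gamma(z_i+x)\dd z_2\cdots\mathrm{d}z_k ,
\]
which reads $a_v=q_v$ when $k=1$. Thus $a_v$ is positive, and it is $\mathcal{C}^\infty$ by differentiation under the integral.

For $(X,Y)\sim\pik$ and $t<1$, the pair $(Z_t,Y)$ has the smooth positive density
\[
w_v(t,z)=(1-t)^{-d}\,(\gamma a_v)\Bigl(\frac{z-tv}{1-t}\Bigr).
\]
Since $Y-X=(Y-Z_t)/(1-t)$, Bayes' formula gives
\begin{equation}\label{eq:velocity}
\rho_t(z)=\sum_{v\in\Y}w_v(t,z),\qquad
u_t(z)=\frac1{\rho_t(z)}\sum_{v\in\Y}w_v(t,z)\,\frac{v-z}{1-t} .
\end{equation}
Both functions are $\mathcal{C}^\infty$ on $[0,1)\times\R^d$.
\end{proof}

\subsection{Pre-terminal flow (Proposition~\ref{prop:flow}(2))}

\begin{proof}
By \eqref{eq:velocity}, $\|u_t(z)\|\leqslant(\max_{v\in\Y}\|v\|+\|z\|)/(1-t)$. On each interval $[0,t_0]$ with $t_0<1$, the field is thus smooth with linear growth. By the Cauchy--Lipschitz theorem, it generates a unique flow of diffeomorphisms $\phi_t$.

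Direct differentiation shows that $\partial_tw_v+\dv\bigl(w_v\frac{v-z}{1-t}\bigr)=0$. Summing over $v$ gives $\partial_t\rho_t+\dv(\rho_tu_t)=0$. The Jacobian $J_t=\det D\phi_t$ satisfies $\partial_tJ_t=(\dv u_t)(\phi_t)\,J_t$, so $\rho_t(\phi_t)J_t$ is constant in $t$ and equals $\rho_0=\gamma$. By the change of variables formula, $(\phi_t)_\sharp\mu=\rho_t$.
\end{proof}

\subsection{Terminal map and its rates (Proposition~\ref{prop:flow}(3) and Corollary~\ref{cor:flow})}

\begin{proof}
By part~(2) and the conditional Jensen inequality,
\begin{equation}\label{eq:energy}
\int\!\!\int_0^1\|\partial_t\phi_t(x)\|^2\dd t\dd\mu(x)=\int_0^1\E\|u_t(Z_t)\|^2\dd t\leqslant\E\|Y-X\|^2=W_2^2(\mu,\nu)+b_k .
\end{equation}
Hence, outside a Borel $\mu$-null set, the trajectory of $x$ has finite length and converges to a limit $\phi^{(k)}(x)$, which is Borel in $x$. The law of this limit is the weak limit of $\rho_t$ as $t\uparrow1$, namely $\nu$. In particular $\phi^{(k)}(x)\in\Y$ for $\mu$-almost every $x$, and we set it equal to a fixed atom elsewhere. This proves Proposition~\ref{prop:flow}(3).

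By the Cauchy--Schwarz inequality, $\|\phi^{(k)}(x)-x\|^2\leqslant\int_0^1\|\partial_t\phi_t(x)\|^2\dd t$ almost everywhere. So \eqref{eq:energy} gives $\Exc(\pi)\leqslant b_k$ for $\pi=(\mathrm{id},\phi^{(k)})_\sharp\mu$. The rates in Corollary~\ref{cor:flow} follow from Propositions~\ref{prop:cost}(2) and~\ref{prop:plan}(3). Finally, the symmetric difference of the two cells of an atom is contained in $\{\phi^{(k)}\neq T^\star\}$, which has $\mu$-measure $m(\pi)$.
\end{proof}

\end{document}
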